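# How Short Can an Efficient Private Data Release Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random subsample of a database answers a large class of counting queries in very few bits. Blum, Ligett and Roth (STOC '08) showed that an equally short summary can be made differentially private, given exponential time. Dwork, Naor, Reingold, Rothblum and Vadhan (STOC '09) showed that private synthetic data is hard to generate once either the data universe $X$ or the concept class $\mathcal C$ is large. Efficient sanitizers with other output formats survive when only one of the two is large, but their outputs are long.

We ask whether a sanitization, in any format, can be private, efficient and short at once. Let $n$ be the database size, $\alpha$ the error and $\varepsilon$ the privacy parameter. Assuming only one-way functions, we show:

1. When $X$ is small and $\mathcal C$ is the class of circuits of a given size, the shortest efficient private sanitization has $\tilde\Theta(R\cdot\log|\mathcal C|/\alpha^2)$ bits, where $R=|X|/(\varepsilon n)$. Giving up either efficiency or privacy removes the factor $R$.
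2. In the same setting, "pseudo-synthetic" databases, whose rows may be negative, pay this factor twice: $\Theta(R^2\log|\mathcal C|/\alpha^2)$ rows are necessary and sufficient.
3. When $X$ is large and $\mathcal C$ is a given list of circuits, a self-contained sanitization needs $|\mathcal C|\log\lceil 1/(2\alpha)\rceil-O(1)$ bits for constant $\alpha$, for every polynomial database size. This is the length of the table of rounded answers.

**Keywords:** differential privacy, sketching, pseudo-synthetic data, fingerprinting, one-way functions.

## 1 Introduction

A curator holds a database $x\in X^n$ and wishes to publish a single string, the *sanitization*. From it, anyone should be able to estimate the fraction of rows satisfying any concept $c$ in a class $\mathcal C$. Without privacy, $O(\log|\mathcal C|/\alpha^2)$ random rows give error $\alpha$. Blum, Ligett and Roth [BLR08] showed that, for large enough $n$, a differentially private synthetic database needs no more rows than this. So when computation is free, privacy costs nothing in length.

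Dwork, Naor, Reingold, Rothblum and Vadhan [DNR+09] studied what can be done efficiently. They constructed short synthetic databases when $|X|$ and $|\mathcal C|$ are both polynomial, and proved synthetic data hard when either is exponential. Two simple sanitizers escape these hardness results. If $\mathcal C$ is small, one can publish a noisy count for every concept. If $X$ is small and $n$ is somewhat larger than $\sqrt{|X|}$, one can publish a noisy count for every element of $X$. Since these counts can be negative, [DNR+09] call the result a *pseudo-synthetic* database.

Both escapes give up brevity: they publish $|\mathcal C|$ and $|X|$ numbers respectively. Is this necessary? Hardness of synthetic data does not say, since it restricts only the format. Hardness results for arbitrary formats [DNR+09, Ull13, KMUZ16, KMUW18] do not say either, since they concern parameters for which no efficient sanitizer exists at all. We consider parameters for which an efficient private sanitizer exists, a short private sanitizer exists, and the question is whether one sanitizer can be both. Table 1 summarizes the answer.

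**Notation.** We write $N=|X|$, $\ell=\log|\mathcal C|$ and $R=N/(\varepsilon n)$. Logarithms are base 2, and $\kappa$ is a security parameter.

| | $\mathcal C$ exponential | $\mathcal C$ polynomial |
|---|---|---|
| $X$ exponential | No efficient sanitizer [DNR+09, KMUW18] | $\lvert\mathcal C\rvert\log\lceil 1/(2\alpha)\rceil\pm O(1)$ bits (Theorem 3.1) |
| $X$ polynomial | $\tilde\Theta(R\ell/\alpha^2)$ bits; $\Theta(R^2\ell/\alpha^2)$ pseudo-synthetic rows (Theorems 3.2, 4.1, 4.2) | $O(\ell/\alpha^2)$ synthetic rows [DNR+09] |

Table 1: Output size of efficient private sanitizers for worst-case concept classes. The theorems give the parameter ranges.

The closest earlier work concerns memory. Dinur, Stemmer, Woodruff and Zhou [DSWZ23] showed, under a subexponential cryptographic assumption, that an efficient algorithm may need about $\sqrt k$ bits of secret state to privately answer $k$ queries that arrive later. Epasto, Lyu and Manurangsi [ELM26] proved unconditional memory lower bounds for user-level privacy in continual release. Liberty, Mitzenmacher, Thaler and Ullman [LMTU16] showed that subsampling is essentially the best non-private sketch for itemset frequencies. In our setting the curator knows the concept class and has any polynomial amount of memory, and a short private output exists. We know of no earlier length lower bound for this situation.

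### 1.1 Negative Results for Short Sanitizations

For small concept classes the argument is brief. By Occam's razor, a short string that answers many random concepts must also do better than guessing on fresh ones. This principle drives the main algorithm of [DNR+09]. We apply it to ciphertexts of the linear traitor tracing scheme of [CFN94], where it turns any sanitization shorter than the table of answers into a traceable decoder.

Our main result, for small universes, needs a different argument. The noisy histogram answers every concept and cannot be traced, so the proof must charge for each bit of output. Moreover, the rows are too short to hold secret keys. There are three ingredients.

**Omitting keys.** The rows are labeled by a product $P$ of many biased pseudorandom functions. A concept is the same product with a few factors omitted. To someone holding one concept, $P$ looks like that concept multiplied by fresh noise. To someone holding all the keys, the different choices of omitted factors give nearly orthogonal noise. The first fact lets us use a fingerprinting argument [BUV14, DSS+15]. The second turns it into a vector of small Euclidean norm that is computed from the sanitization and correlates with the database. Omitting one key among many was suggested to us by the programmable point functions of [BGIK22]. Second-moment arguments for tracing appear in [KMUZ16, KMUW18].

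**Predicting from approximate sums.** To obtain the factor $\ell$, we split the database into $\Theta(\ell)$ groups and must estimate the bias of each. The attack of Dinur and Nissim [DN03] would take exponential time at this error level. We show that the biases can be predicted one after another in polynomial time, given the signs of the earlier ones. The predictor uses a potential function in the style of Cover [Cov65].

**Splitting the correlation.** Privacy bounds the correlation contributed by the large coordinates of the vector. Length bounds the contribution of the small ones, through mutual information as in [RZ16]. Balancing the two gives the factor $R$.

The same proof shows that, for small constant error, efficient sanitization requires $n=\Omega(\sqrt{N\ell}/\varepsilon)$. Kowalczyk, Malkin, Ullman and Zhandry [KMUZ16] proved hardness for universes of size $\tilde O(n^7)$, with error $1/3$, assuming indistinguishability obfuscation.

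### 1.2 Positive Results for Short Sanitizations

The obvious way to shorten a pseudo-synthetic database is to subsample it. Its total absolute weight is about $Rn$, so this costs a factor $R^2$. Our lower bound shows that no method that evaluates concepts only on the released rows does better.

To pay only $R$, we compress first and add noise afterwards. Frequent items are found by thresholding and then sampled, as in [CPST12]. The remaining items go into a noisy CountSketch [CCF02, PT22]. These components are standard, and we analyze their combination to show that the lower bound is tight.

## 2 Preliminaries and Definitions

### 2.1 Sanitizers and Their Length

For a function $c$ on $X$ and a database $x\in X^n$, let $c(x)$ be the average of $c$ over the rows. Concepts take values in $\{0,1\}$ and are described by circuits.

**Definition 2.1** (Differential privacy [DMNS06]). A randomized algorithm $A$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[A(x)\in S]\le e^\varepsilon\Pr[A(x')\in S]+\delta$ for all sets $S$ and all $x,x'$ that differ in one row.

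**Definition 2.2** (Sanitizer). A *sanitizer* is a randomized algorithm $A$ together with a deterministic evaluator $\mathit{Eval}$. It is $\alpha$-*accurate* for $\mathcal C$ if for every $x$, with probability at least $9/10$,
$$|\mathit{Eval}(A(x),c)-c(x)|\le\alpha\quad\text{for all }c\in\mathcal C.$$
It has *length* $m$ if $A(x)\in\{0,1\}^m$. It is *efficient* if $A$ and $\mathit{Eval}$ have polynomial-size circuits.

A *list sanitizer* also receives the class, as a list $c_1,\dots,c_k$ of circuits, and must be private and accurate for every list. Its answer to $c_i$ is $\mathit{Eval}(y,i,c_i)$, where $y$ is its output. Thus $y$ is self-contained: anything the evaluator needs to know about the other concepts counts toward the length.

The next definition is a version of the relaxed synthetic data of Ullman and Vadhan [UV11].

**Definition 2.3** (Row-based sanitizer). A sanitizer *uses $q$ rows* if its output $y$ includes a list of at most $q$ elements of $X$, and the evaluator receives only $y$ and the values of $c$ on these elements.

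The rest of $y$ is unrestricted. This covers synthetic data, pseudo-synthetic data, arbitrary real weights and nonlinear estimators.

### 2.2 Standard Tools

One-way functions are assumed secure against polynomial-size circuits. They imply pseudorandom functions [HILL99, GGM86].

The distribution $\mathit{Lap}(b)$ gives an integer $z$ probability proportional to $e^{-|z|/b}$. We treat sampling from it as a basic operation. Adding independent $\mathit{Lap}(\Delta/\varepsilon)$ noise to an integer vector of $L_1$-sensitivity $\Delta$ is $(\varepsilon,0)$-differentially private [DMNS06].

We write $\mathrm I(x;y)$ for mutual information in nats. It is at most the length of $y$. The Donsker–Varadhan inequality says that for bounded $F$,
$$\mathbb E\,F(x,y)\le \mathrm I(x;y)+\ln\mathbb E\,e^{F(x^*,y)},\tag{1}$$
where $x^*$ is distributed as $x$ and is independent of $y$.

Every Boolean function on $u$ bits has a circuit with $O(2^u/u)$ gates, which can be built from its truth table in time $2^{O(u)}$ [Lup58].

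## 3 Hardness of Sanitizing with Short Output

We now state the lower bounds. Their proofs are in Appendix A.

**Theorem 3.1.** *Assume one-way functions exist. Fix $\alpha\in(0,1/2)$ and let $\Lambda=\lceil 1/(2\alpha)\rceil$. Let $k$ and $n\ge\kappa$ be polynomially bounded in $\kappa$, and let $X=[n]\times\{0,1\}^\kappa$. Consider an efficient $\alpha$-accurate list sanitizer for $k$ circuits of size $\mathrm{poly}(n,\kappa)$ that is $(O(\log\kappa),1/(2n))$-differentially private. For all large $\kappa$, its length exceeds $k\log\Lambda-5$.*

This is tight up to an additive constant when $1/(2\alpha)$ is not an integer and $n$ is a large enough multiple of $k\log(2k)/\varepsilon$. Divide $[0,1]$ into $\Lambda$ equal intervals, add $\mathit{Lap}(k/\varepsilon)$ noise to each count, and report the nearest midpoint. Since $1/(2\Lambda)<\alpha$, this is accurate, and it takes $\lceil k\log\Lambda\rceil$ bits. In contrast, the inefficient sanitizer of [BLR08] outputs $O(\kappa\log k)$ bits.

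Our main theorem concerns a fixed class, on which both $A$ and $\mathit{Eval}$ may depend. Let $\mathcal C_{d,s}$ be the class of circuits on $X=\{0,1\}^d$ with at most $s$ gates of fan-in two. For $s\ge d$ it has $\ell=O(s\log s)$. Here efficient means of size $\mathrm{poly}(N)$, and all parameters are functions of $d$.

**Theorem 3.2.** *Assume one-way functions exist. For every $a\in(0,1)$ there is $\lambda>0$ for which the following holds. Let $N^a\le s\le N$ and $n\le\mathrm{poly}(N)$, and suppose*
$$\alpha\le\lambda,\qquad \varepsilon\le1,\qquad \delta\le\lambda/n,\qquad 1/\lambda\le\varepsilon n\le\lambda N.$$
*Let $(A,\mathit{Eval})$ be an efficient, $(\varepsilon,\delta)$-differentially private, $\alpha$-accurate sanitizer for $\mathcal C_{d,s}$. Then for all large $d$:*

1. *There is a distribution on databases for which $\mathrm I(x;A(x))\ge\lambda R\ell/\alpha^2$. In particular, the length is at least $\lambda R\ell/\alpha^2$.*
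2. *If the sanitizer uses $q$ rows, then $q\ge\lambda R^2\ell/\alpha^2$.*
3. *$\varepsilon n\ge\lambda\sqrt{N\ell}/\alpha$.*

For example, take $s=N^{0.01}$, $n=N^{0.51}$, $\varepsilon=1$ and a small constant $\alpha$. A sanitizer that is only efficient, or only private, needs $\tilde O(N^{0.01})$ bits. One that is both needs $\Omega(N^{0.5})$ bits, and a pseudo-synthetic one needs $\Omega(N^{0.99})$ rows. By part 1, an efficient private sanitizer must reveal far more information about the database, in Shannon's sense, than a subsample does.

## 4 Positive Results

The following two theorems match Theorem 3.2. They hold for every class $\mathcal C$ with $\ell\ge1$, whenever $\alpha,\varepsilon\le1$ and
$$\lambda'\sqrt{N\ell}/\alpha\le\varepsilon n\le N,\tag{2}$$
where $\lambda'$ is a universal constant. Both sanitizers and their evaluators run in time $\mathrm{poly}(N,n)$, given the ability to evaluate the queried concept. The proofs are in Appendix B.

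**Theorem 4.1.** *Under (2), there is an $(\varepsilon,0)$-differentially private, $\alpha$-accurate sanitizer that outputs $O(R^2\ell/\alpha^2)$ signed rows and one common weight.*

**Theorem 4.2.** *Under (2), there is an $(\varepsilon,0)$-differentially private, $\alpha$-accurate sanitizer of length $O\big((R\ell/\alpha^2)\log N\log n\big)$.*

Thus parts 2 and 3 of Theorem 3.2 are tight up to constants, and part 1 is tight up to two logarithmic factors.

## 5 Conclusions and Open Problems

The boundary that [DNR+09] found for synthetic data also governs short outputs of any format. When either the universe or the concept class is too large to enumerate, an efficient private sanitizer cannot in general approach the length of a subsample.

Several questions remain. Theorem 3.1 does not let the evaluator read the whole concept list for free, and its proof depends on this. Does a similar bound hold for a fixed class of polynomial size, such as three-way marginals? Theorem 3.2 needs $\alpha$ below a constant that depends on $a$, and we do not know whether it holds for every $\alpha<1/2$. Finally, we do not know whether the logarithmic factors in Theorem 4.2 are needed.

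## A Hardness Proofs for Short Output

### A.1 Hardness for Small Concept Classes

*Proof of Theorem 3.1.* Let $f_s:\{0,1\}^\kappa\to\{0,1\}$ be a pseudorandom function with key $s\in\{0,1\}^\kappa$. Suppose that the length satisfies $m\le k\log\Lambda-5$ for infinitely many $\kappa$.

**The database.** Row $j$ is $(j,s_j)$, for independent uniform keys $s_1,\dots,s_n$.

**The concept class.** For $l\in\{0,\dots,\Lambda-1\}$ let $n_l=\lfloor ln/(\Lambda-1)\rfloor$. To draw a concept, choose a uniform *level* $l$ and a uniform nonce $r\in\{0,1\}^\kappa$. Set $w_j=f_{s_j}(r)\oplus\mathbf 1[j\le n_l]$. The concept is a circuit, determined by $(r,w_1,\dots,w_n)$, that computes
$$c(j,s)=w_j\oplus f_s(r).$$
The list consists of $k$ independent draws.

We have $c(x)=n_l/n$. Since $\Lambda-1<1/(2\alpha)$, these values are more than $2\alpha$ apart for large $n$. Rounding an $\alpha$-accurate answer to the nearest of them therefore recovers the level.

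**A short output generalizes.** Fix the keys. For $y\in\{0,1\}^m$, let $p(y)$ be the probability that rounding $\mathit{Eval}(y,i,c)$ recovers the level of a fresh concept $c$, where $i\in[k]$ is uniform. By independence and the AM–GM inequality, a fixed $y$ recovers all $k$ levels of the list with probability at most $p(y)^k$.

The probability that some $y$ with $p(y)<2^{1/k}/\Lambda$ does so is thus at most $2^m\cdot2/\Lambda^k\le1/16$. Hence, with probability more than $0.8$, the sanitizer's output satisfies
$$p(y)\ge 2^{1/k}/\Lambda\ge1/\Lambda+\gamma,\qquad\text{where }\gamma=1/(2k\Lambda).$$

**Tracing.** Define $p_j(y)$ like $p(y)$, but with $w_1,\dots,w_j$ replaced by uniform bits. Then $p_0=p$ and $p_n=1/\Lambda$. Test $j$ estimates $p_{j-1}(y)$ and $p_j(y)$ from fresh samples, each to within $\gamma/(8n)$ with failure probability $2^{-\kappa}$. It accepts if the first estimate exceeds the second by at least $\gamma/(2n)$.

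When $p(y)\ge1/\Lambda+\gamma$, some consecutive gap is at least $\gamma/n$. So there is a fixed $j$ whose test accepts with probability at least $0.7/n$.

Now replace row $j$ by $(j,0^\kappa)$, leaving the list and the test unchanged. The experiment uses $s_j$ only through evaluations of $f_{s_j}$, so we may replace that function by a random one at negligible cost. Except with negligible probability all nonces are distinct, and then each bit $w_j$ drawn by the test is uniform and independent of everything else. The two estimates then have the same mean, so the test accepts with negligible probability.

Apply privacy for each fixed choice of keys, list and test coins, and average. This gives $0.7/n\le e^\varepsilon\cdot\mathrm{neg}(\kappa)+1/(2n)$, a contradiction. □

### A.2 Predicting from Approximate Sums

We take $\operatorname{sign}(0)=1$.

**Lemma A.1.** *For integers $t,L\ge1$ there is a randomized algorithm, running in time $\mathrm{poly}(t,L)$ with an oracle $G:\{\pm1\}^t\to[-1,1]$, with the following property. Let $\zeta\in[-1,1]^t$ satisfy $|G(\sigma)-\langle\sigma,\zeta\rangle/t|\le\gamma$ for all $\sigma$. In rounds $g=1,\dots,t$ the algorithm outputs $p_g\in\{\pm1\}$ and is then told $\operatorname{sign}\zeta_g$. Its outputs satisfy*
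$$\mathbb E\,\frac1t\sum_g|\zeta_g|\,\mathbf 1[p_g\ne\operatorname{sign}\zeta_g]\le2\gamma+\frac t{\sqrt L}.$$

*Proof.* For $\mu\in\{-1,0,1\}^t$, let $\bar G(\mu)$ be the mean of $G$ when the zeros of $\mu$ are filled with uniform signs. By averaging, $|\bar G(\mu)-\langle\mu,\zeta\rangle/t|\le\gamma$.

Start from $\mu=0$. In round $g$, let $b_g$ be half the difference between the values of $\bar G$ at $\mu_g=1$ and at $\mu_g=-1$. Estimate it from $L$ random fillings, obtaining $\hat b_g$ with $\mathbb E|\hat b_g-b_g|\le1/\sqrt L$. Output $p_g=\operatorname{sign}\hat b_g$. If this is correct, leave $\mu_g=0$. Otherwise set $\mu_g=-p_g=\operatorname{sign}\zeta_g$.

The round changes $\bar G(\mu)$ by $b_g\mu_g$. This is at most $|b_g-\hat b_g|$, because $\hat b_g\mu_g\le0$. So the final $\mu$ satisfies $\mathbb E\,\bar G(\mu)\le\bar G(0)+t/\sqrt L$, and hence $\mathbb E\langle\mu,\zeta\rangle/t\le2\gamma+t/\sqrt L$. Finally, $\langle\mu,\zeta\rangle$ is exactly the sum in the statement. □

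### A.3 Hardness for Small Data Domains

*Proof of Theorem 3.2.* Constants may depend on $a$ and on the pseudorandom function. The constant $\lambda$ is chosen last, small enough for each requirement below.

**Removing $\varepsilon$.** Let $k_\varepsilon=\lfloor1/\varepsilon\rfloor$, and let $\nu$ be the largest power of two with $k_\varepsilon\nu\le n$. Then $k_\varepsilon\nu>n/2$ and $\varepsilon n/2<\nu\le2\varepsilon n$.

Given $\nu$ rows, let $A'$ repeat each one $k_\varepsilon$ times, pad with a fixed row $x_0$, and run $A$. By group privacy, $A'$ is $(1,\delta')$-differentially private with $\delta'=3k_\varepsilon\delta$. Thus $\nu\delta'\le3\lambda$.

We write concepts as $\pm1$-valued functions $\chi=2c-1$. Subtracting the contribution of the padding, rescaling, and clipping to $[-1,1]$ gives an evaluator $\mathit{Eval}'$. For every $x\in X^\nu$, with probability at least $9/10$, it estimates every $\chi(x)$ to within $4\alpha$. If $A$ uses $q$ rows, then $A'$ uses $q+1$.

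**The data universe.** Write $X=U\times\{\pm1\}$ with $U=\{0,1\}^{d-1}$. Choose a power of two $t_0=\Theta(s\log s)$ such that the construction of [Lup58] uses at most $s/2$ gates for functions on at most $\log t_0$ bits. Then $t_0=\Omega(\ell)$. Put
$$t=\min(t_0,\nu/2^{22}),\qquad h=\nu/t,\qquad M=N/(2\nu),\qquad\rho=320(\alpha+h^{-1/2}).$$
For small $\lambda$, the numbers $t,h,M$ are positive integers and powers of two. Also $\rho\le1/2$ and $M\ge R/4\ge1/(4\lambda)$.

The first $\log\nu$ bits divide $U$ into *slots* $U_1,\dots,U_\nu$ of size $M$. The first $\log t$ bits divide the slots into $t$ *groups* of $h$ slots each. We write $g(i)$ and $g(j)$ for the group of a point $i$ and of a slot $j$.

**The concepts.** Suppose our pseudorandom functions with $\kappa$-bit keys have circuits of size $O(\kappa^{c_0})$. Let
$$\kappa=\lceil N^{a/(2c_0+2)}\rceil,\qquad r=\lceil6(c_0+1)/a\rceil.$$
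Then $r$ is a constant, $\kappa^{r/3}\ge N$, and $N=\mathrm{poly}(\kappa)$.

Fix a constant $\eta<1$, with $1-\eta$ a negative power of two, such that $\bar\eta:=\eta^r\ge1/2$. Using a constant number of output bits, we obtain functions $U\to\{\pm1\}$ that are indistinguishable from functions with independent values of mean $\eta$.

The master key $K$ consists of independent keys for $r\kappa$ such functions $f_{l,u}$, for $l\in[r]$ and $u\in[\kappa]$, and for one unbiased function $f_0$. For $\tau\in[\kappa]^r$ and $\sigma\in\{\pm1\}^t$, define
$$P=f_0\prod_{l,u}f_{l,u},\qquad F_\tau=f_0\prod_l\prod_{u\ne\tau_l}f_{l,u},\qquad\chi_{\tau,\sigma}(i,b)=b\,\sigma_{g(i)}F_\tau(i).$$
The circuit for $\chi_{\tau,\sigma}$ has at most $s/2+O(N^{a/2})\le s$ gates. It does not contain the keys of the $r$ *omitted* functions $f_{l,\tau_l}$.

**The hard distribution.** Choose $K$, and choose $\theta_1,\dots,\theta_t$ independently and uniformly from $[-\rho,\rho]$. For each slot $j$, independently choose a uniform point $i_j\in U_j$ and a sign $e_j$ of mean $\theta_{g(j)}$. Row $j$ of $x$ is $(i_j,e_jP(i_j))$.

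**The experiment.** Let $y=A'(x)$ and choose $\tau$ uniformly. Run the predictor of Lemma A.1 with $L=N^2$ and $G(\sigma)=\mathit{Eval}'(y,\chi_{\tau,\sigma})$, telling it $\operatorname{sign}\theta_g$ after round $g$. Define
$$\tilde e_j=\frac{e_j-\theta_{g(j)}}{1-\theta_{g(j)}^2},\qquad \tilde f_{l,u}=\frac{f_{l,u}-\eta}{1-\eta^2},\qquad\xi_\tau=\prod_l\tilde f_{l,\tau_l},\qquad\omega_g=1-\frac{\theta_g^2}{\rho^2}.$$
We have $|\tilde e_j|\le2$, $0\le\omega_g\le1$ and $|\xi_\tau|\le D$, where $D=(1-\eta)^{-r}$ is a constant. The *score* is
$$Z=\sum_{j=1}^\nu\omega_{g(j)}\,p_{g(j)}\,\tilde e_j\,\xi_\tau(i_j).$$

**Intuition.** Accuracy makes $p_g$ track $\theta_g$, and this forces a large score (Claim A.2). Averaging over $\tau$ expresses the score as a correlation between $x$ and a vector of small norm (Claim A.3). For a row-based sanitizer, only a few coordinates of this vector matter (Claim A.4). Privacy (Claim A.5) and inequality (1) then bound the correlation from above.

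**Claim A.2.** $\mathbb E Z\ge0.4\,t/\rho-\mathrm{neg}(N)$.

*Proof.* Fix every random choice other than the omitted keys. Then $Z$ is computed, to any required precision, by a circuit of size $\mathrm{poly}(N)$ with oracle access to the omitted functions. Also $|Z|\le2D\nu$. So replacing these functions by truly random ones of mean $\eta$ changes $\mathbb EZ$ negligibly. We work in this modified experiment. The accuracy guarantee still applies, because it holds for every database.

Let $z_j=e_j\prod_lf_{l,\tau_l}(i_j)$. The points $i_j$ are distinct, so given $\theta$ the $z_j$ are independent signs with means $\bar\eta\theta_{g(j)}$. Row $j$ equals $(i_j,z_jF_\tau(i_j))$. Therefore $\chi_{\tau,\sigma}(x)=\langle\sigma,\bar z\rangle/t$, where $\bar z_g$ is the average of the $z_j$ in group $g$. Moreover $\mathbb E|\bar z_g-\bar\eta\theta_g|\le h^{-1/2}$.

*The predictions are good.* Let $\Delta=\frac1t\sum_g|\theta_g|\mathbf 1[p_g\ne\operatorname{sign}\theta_g]$. When $y$ is accurate, Lemma A.1 applies with
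$$\zeta=\bar\eta\theta,\qquad\gamma=4\alpha+\frac1t\sum_g|\bar z_g-\bar\eta\theta_g|.$$
When it is not, we still have $\Delta\le\rho$. Using $\bar\eta\ge1/2$ and $t/\sqrt L\le h^{-1/2}$,
$$\mathbb E\Delta\le\rho/10+2\big(8\alpha+3h^{-1/2}\big)\le0.15\rho.$$
Since $\mathbb E|\theta_g|=\rho/2$, it follows that
$$\sum_g\mathbb E[\theta_gp_g]=t(\rho/2-2\mathbb E\Delta)\ge0.2\,\rho t.\tag{3}$$

*Good predictions give a large score.* Fix a group $g$. Condition on $\tau$, the keys that are not omitted, all points $i_j$, all coins of $A'$ and of the predictor, and the values of $\theta$ and $z$ in the other groups. This does not affect the joint distribution of $\theta_g$ and the signs $e_j,f_{l,\tau_l}(i_j)$ in group $g$.

The predictor outputs $p_g$ before it is told $\operatorname{sign}\theta_g$. So $p_g$ is now a function $\Gamma$ of the $h$ signs $z_j$ in group $g$ alone. Identify $\Gamma$ with its multilinear extension, and put $\psi(\mu)=\Gamma(\mu,\dots,\mu)$. Then $\mathbb E[p_g\mid\theta_g]=\psi(\bar\eta\theta_g)$.

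Let $\phi_j=\tilde e_j\xi_\tau(i_j)$. Given $\theta_g$, the pairs $(\phi_j,z_j)$ are independent, with $\mathbb E\phi_j=0$ and $\mathbb E[\phi_jz_j]=1$. Because $\Gamma$ is affine in each $z_j$,
$$\sum_{j:\,g(j)=g}\mathbb E[\Gamma\phi_j\mid\theta_g]=\sum_{j:\,g(j)=g}\partial_j\Gamma(\bar\eta\theta_g,\dots,\bar\eta\theta_g)=\psi'(\bar\eta\theta_g).$$
The weight $\omega_g$ vanishes at $\theta_g=\pm\rho$, so integration by parts gives
$$\mathbb E[\omega_g\psi'(\bar\eta\theta_g)]=\frac2{\bar\eta\rho^2}\,\mathbb E[\theta_g\psi(\bar\eta\theta_g)]=\frac2{\bar\eta\rho^2}\,\mathbb E[\theta_gp_g].$$
Remove the conditioning, sum over $g$, and apply (3). □

Call $K$ *good* if for every $l$ and all distinct $i,i'\in U$,
$$\Big|\frac1\kappa\sum_u\tilde f_{l,u}(i)\tilde f_{l,u}(i')\Big|\le\kappa^{-1/3}.$$

**Claim A.3.** *$K$ is good except with negligible probability. If $K$ is good, then every function $p:[\kappa]^r\to[-1,1]$ satisfies*
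$$\sum_{i\in U}\big(\mathbb E_\tau[p(\tau)\xi_\tau(i)]\big)^2\le2D^2.$$

*Proof.* For truly random functions, each average above has independent bounded terms of mean zero. By Hoeffding's inequality and a union bound, goodness fails with probability at most $2rN^2\exp(-\Omega(\kappa^{1/3}))$. Goodness can be tested in time $\mathrm{poly}(N)$ with oracle access, which gives the first statement.

Consider the matrix
$$Q_{i,i'}=\mathbb E_\tau[\xi_\tau(i)\xi_\tau(i')]=\prod_l\frac1\kappa\sum_u\tilde f_{l,u}(i)\tilde f_{l,u}(i').$$
Its diagonal entries are at most $D^2$. For good $K$, its other entries have magnitude at most $\kappa^{-r/3}\le1/N$. So its operator norm is at most $D^2+1\le2D^2$. For a unit vector $w$, Cauchy–Schwarz gives
$$\sum_iw_i\,\mathbb E_\tau[p(\tau)\xi_\tau(i)]\le(w^{\mathsf T}Qw)^{1/2}\le\sqrt2D.$$
Maximizing over $w$ proves the claim. □

For a row-based sanitizer, let $J(y)\subseteq U$ be the set of first components of the listed rows and of $x_0$.

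**Claim A.4.** *If the sanitizer uses $q$ rows, then the sum of the terms of $Z$ with $i_j\notin J(y)$ has negligible expectation.*

*Proof.* The evaluator now needs only values of the concept. So the entire experiment uses only oracle access to $f_0$ and the $f_{l,u}$, and we may replace all of them by random functions. Since $f_0$ is uniform, $P$ is then independent of the family $(f_{l,u})$.

Condition on $P,\theta,x,y,\tau$, the predictor's coins, and the values of all $f_{l,u}$ on $J(y)$. This determines $F_\tau=P\prod_lf_{l,\tau_l}$ on $J(y)$, and hence every $p_g$. It also determines every $\tilde e_j$. For $i_j\notin J(y)$, the factor $\xi_\tau(i_j)$ still has mean zero. □

**Averaging over the concepts.** Return to the real experiment, where $\tau$ is independent of $(K,\theta,x,y)$. Given $K$, $\theta$ and the predictor's coins, each $p_g$ is a function of $(y,\tau)$. Define
$$v_y(i)=\omega_{g(i)}\,\mathbb E_\tau\big[p_{g(i)}(y,\tau)\,\xi_\tau(i)\big].$$
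Then the average of $Z$ over $\tau$ is $\sum_j\tilde e_jv_y(i_j)$. For a row-based sanitizer, we also set $v_y$ to zero outside $J(y)$.

By Claims A.2–A.4, we can fix a good $K$, a vector $\theta$ and coins for the predictor such that
$$\mathbb E\sum_j\tilde e_j\,v_y(i_j)\ge0.3\,t/\rho.\tag{4}$$
Applying Claim A.3 once per group, every $y$ satisfies
$$\|v_y\|_2^2\le V:=2D^2t,\qquad\|v_y\|_\infty\le D.$$
From now on only $x$ and $y$ are random. The rows of $x$ are independent. Each $\tilde e_j$ is a function of row $j$, has mean zero, and is independent of $i_j$.

**Claim A.5.** *For any map $y\mapsto v'_y\in[-D,D]^U$,*
$$\mathbb E\sum_j\tilde e_j\,v'_y(i_j)\le\frac6M\,\mathbb E\|v'_y\|_1+0.1\,t/\rho.$$

*Proof.* Let $y'$ be the output of $A'$ after row $j$ is redrawn independently. Then $y'$ is distributed as $y$ and is independent of $i_j$. By privacy,
$$\mathbb E|v'_y(i_j)|\le3\,\mathbb E|v'_{y'}(i_j)|+\delta'D=\frac3M\,\mathbb E\sum_{i\in U_j}|v'_y(i)|+\delta'D.$$
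Sum over $j$ and use $|\tilde e_j|\le2$. The additive term is $2\nu\delta'D\le6\lambda D$, which is at most $0.1\,t/\rho$ for small $\lambda$. □

**The number of rows.** Suppose that every $v_y$ has at most $q'$ nonzero entries. Then $\|v_y\|_1\le\sqrt{q'V}$. By (4) and Claim A.5, $0.2\,t/\rho\le6\sqrt{q'V}/M$, that is,
$$q'\ge\frac{tM^2}{1800D^2\rho^2}.\tag{5}$$

For any sanitizer we may take $q'=|U|=thM$. This gives
$$320^2\big(\alpha\sqrt h+1\big)^2=h\rho^2\ge\frac M{1800D^2}\ge\frac1{7200D^2\lambda}.$$
For small $\lambda$ this forces $\alpha\sqrt h\ge1$, and so $h\ge1/\lambda^2>2^{22}$. By the definitions of $\rho$ and $t$,
$$\rho\le640\alpha,\qquad t=t_0=\Omega(\ell).$$
Since $M\ge R/4$, inequality (5) now reads $q'=\Omega(R^2\ell/\alpha^2)$. Taking $q'=q+1$ proves part 2. Taking $q'=N/2$ and rearranging proves part 3.

**The number of bits.** Let $w=80V\rho/(Mt)$. Write $v_y=v_y^>+v_y^\le$, where $v_y^>$ keeps the entries of magnitude greater than $w$. Then $\|v_y^>\|_1\le V/w$, so Claim A.5 gives
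$$\mathbb E\sum_j\tilde e_jv_y^>(i_j)\le\frac{6V}{Mw}+0.1\,t/\rho.\tag{6}$$

For the small entries, let $F(x,y)=\sum_j\tilde e_jv_y^\le(i_j)/(2w)$. Fix $y$ and draw $x^*$ independently. The terms of $F(x^*,y)$ are independent, have mean zero and lie in $[-1,1]$. Their second moments sum to at most $V/(Mw^2)$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we get $\mathbb Ee^{F(x^*,y)}\le\exp(V/(Mw^2))$. By (1),
$$\mathbb E\sum_j\tilde e_jv_y^\le(i_j)\le2w\,\mathrm I(x;y)+\frac{2V}{Mw}.\tag{7}$$

Add (6) and (7), and compare with (4). Our choice of $w$ makes $8V/(Mw)=0.1\,t/\rho$, so $2w\,\mathrm I(x;y)\ge0.1\,t/\rho$. Therefore
$$\mathrm I(x;y)\ge\frac{tM}{3200D^2\rho^2}=\Omega(R\ell/\alpha^2).$$
Repeating and padding the rows does not change the mutual information, so part 1 follows. □

## B Details of the Positive Results

In this section $x_i$ denotes the number of rows equal to $i\in X$. For $b\ge1$, a variable $Z\sim\mathit{Lap}(b)$ is symmetric and satisfies $\mathbb EZ^2=O(b^2)$ and $\Pr[|Z|>u]\le2e^{-u/b}$.

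### B.1 Subsampling a Pseudo-Synthetic Database

*Proof of Theorem 4.1.* As in [DNR+09], compute $u_i=x_i+Z_i$ with $Z_i\sim\mathit{Lap}(2/\varepsilon)$. Let $W=\sum_i|u_i|$. Draw $q$ items independently with probabilities $|u_i|/W$, and output them with the signs of their $u_i$ and the common weight $W/(qn)$. (If $W=0$, output weight zero.) This is post-processing of a private vector.

By Markov's inequality, $\sum_iZ_i^2=O(N/\varepsilon^2)$ with probability $0.99$. In that case $W\le n+O(N/\varepsilon)=O(Rn)$.

Given their magnitudes, the $Z_i$ have independent uniform signs. By Hoeffding's inequality and a union bound, with probability $0.99$ every $c\in\mathcal C$ has $|\sum_iZ_ic(i)|=O(\sqrt{N\ell}/\varepsilon)$. By (2), this is at most $\alpha n/2$.

By the same two bounds, with probability $0.99$ the sampling changes every answer by $O(R\sqrt{\ell/q})$. This is at most $\alpha/2$ for a suitable $q=O(R^2\ell/\alpha^2)$. □

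### B.2 Compressing Before Adding Noise

We use the moment forms of the Khintchine and Hanson–Wright inequalities [RV13]. For independent uniform signs $\sigma_i$, an even integer $p$, a vector $b$ and a matrix $Q$ with zero diagonal,
$$\Big\|\sum_ib_i\sigma_i\Big\|_p\le\sqrt p\,\|b\|_2,\qquad\|\sigma^{\mathsf T}Q\sigma\|_p=O\big(\sqrt p\,\|Q\|_F+p\,\|Q\|_{\mathrm{op}}\big).\tag{8}$$
Each monomial in these $p$-th moments involves at most $2p$ signs, so (8) also holds for $2p$-wise independent signs.

*Proof of Theorem 4.2.* Let $p$ be an even integer in $[\ell+10,\ell+12]$. For a large constant $c_1$, put
$$L=\frac4\varepsilon\ln(400N),\qquad B=\max\Big(1,\Big\lfloor\frac{\alpha^2n}{c_1pL}\Big\rfloor\Big).$$
By (2), $L\le n$ and $B\le N$. Fix a partition of $X$ into $\lceil N/B\rceil$ blocks of size at most $B$. All noise variables below are independent draws from $\mathit{Lap}(4/\varepsilon)$.

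1. Let $H=\{i:x_i+Z_i>2L\}$.
2. Choose $2p$-wise independent signs $(\sigma_i)_{i\in X}$ from a seed of $O(p\log N)$ bits.
3. For $i\in H$, compute $u_i=x_i+Z_i'$. For each block $S$, compute $w_S=\sum_{i\in S\setminus H}\sigma_ix_i+Z_S''$.
4. Let $W=\sum_{i\in H}u_i$. If some $u_i\le0$, or $W>2n$, or some $|w_S|>2n$, output a fixed string.
5. Otherwise, output the seed, the $w_S$, the number $W$, and a sample $Y$ of $O(\ell/\alpha^2)$ items drawn from $H$ with probabilities $u_i/W$. If $H$ is empty, $Y$ is arbitrary.

The evaluator returns
$$\frac1n\Big(W\,c(Y)+\sum_Sw_S\sum_{i\in S}\sigma_ic(i)\Big).$$

**Privacy.** The vector perturbed in step 1 has sensitivity 2. So does the vector perturbed in step 3, for fixed $H$ and $\sigma$. Each step is therefore $\varepsilon/2$-private, and the rest is post-processing.

**Length.** There are $O(NpL/(\alpha^2n))=O(R\ell\log N/\alpha^2)$ blocks, each taking $O(\log n)$ bits. This bound also covers the seed, $W$ and $Y$.

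**Utility.** There are at most $3N$ noise variables, so with probability $0.98$ all have magnitude at most $L$. In that case $x_i>L$ on $H$ and $x_i\le3L$ outside $H$. Hence $0<u_i\le2x_i$ on $H$, and step 4 does not abort. By Markov's inequality, with probability $0.98$ both $\sum_{i\in H}(Z_i')^2$ and $\sum_S|S|(Z_S'')^2$ are $O(N/\varepsilon^2)$.

Apart from sampling, $n$ times the error on $c$ equals
$$\sum_{i\in H}Z_i'c(i)+\sum_SZ_S''\sum_{i\in S}\sigma_ic(i)+\sigma^{\mathsf T}Q\sigma.$$
Here $Q_{i,i'}=x_ic(i')$ if $i\ne i'$ lie in the same block and $i\notin H$, and $Q_{i,i'}=0$ otherwise.

Condition on step 1 and on the magnitudes of the remaining noise variables, assuming the two events above. For the second term, condition also on the signs of the $Z_S''$. By (8), each of the first two terms has $p$-norm $O(\sqrt{pN}/\varepsilon)$.

For the third term, $\|Q\|_F^2\le B\sum_{i\notin H}x_i^2\le3BLn$ and $\|Q\|_{\mathrm{op}}\le3BL$. If $B=1$, then $Q=0$. Otherwise (8) bounds its $p$-norm by $O(\alpha n/\sqrt{c_1})$.

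For large enough $\lambda'$ and $c_1$, each of the three norms is at most $\alpha n/8$. By Markov's inequality, each term exceeds $\alpha n/4$ in magnitude with probability at most $2^{-p}\le1/(1000|\mathcal C|)$.

Finally, since $W\le2n$, Hoeffding's inequality shows that with probability $0.99$ the sampling changes every answer by at most $\alpha/4$. A union bound over all these events gives $\alpha$-accuracy with probability at least $9/10$. □
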